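# CONDITIONAL PREDICTION INTERVALS AND LIMITS WITHOUT STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabaila and Syuhada (2009) study prediction limits and intervals for a Markov process, with coverage conditional on the last state. We ask what information this conditioning destroys, and what the loss costs when stationarity is not taken for granted. Call two parameter values twins if they give the data the same distribution conditional on the first and last states. For compact families of positive, bounded, continuous transition densities, we find the least limiting expected length, at a stationary parameter value, of a possibly randomized interval that is conditionally valid over the whole family. It is the least expected length needed to cover the future observation under all twins. Within their model classes, stationary non-Gaussian AR($p$) processes and Gaussian ARCH($p$) processes have no twins. Stationary Gaussian autoregressions of positive order have explosive twins, and allowing for these raises the length at first order. Excluding explosive values does not remove the difficulty. Consider a Gaussian AR(1) process with unknown variance, a given initial value, coefficient in $[e^{-C/n},1]$ and last observation of order $n^{1/2}$. For $k=o(n)$, the least worst-case conditional coverage error of a consistent $k$-step-ahead limit is asymptotic to an explicit multiple of $(k/n)^{1/2}/\log(n/k)$. The multiple involves Bernstein's constant.

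## 1. INTRODUCTION

Suppose that $Y^{(t)}=(Y_{t-p+1},\ldots,Y_t)$ is a Markov process and that $Y_t$ has a positive continuous density $f_\theta(\cdot\,|\,v)$ given $Y^{(t-1)}=v$, where $\theta\in\Theta$. The initial state $Y^{(0)}=x$ is known, or is conditioned on. We observe $Y_1,\ldots,Y_n$, where $n>p$, and wish to predict $Y_{n+k}$. Write $P^y_\theta$ and $E^y_\theta$ for probability and expectation conditional on $Y^{(n)}=y$. Under $P^y_\theta$, the variable $Y_{n+k}$ is independent of the data. Denote its distribution by $F_\theta$. We call a possibly randomized interval $I_n$ *valid* if
$$P^y_\theta(Y_{n+k}\in I_n)\ge 1-\alpha\quad\text{for all }\theta\in\Theta .$$
We call $\theta$ *stationary* if its transition law has an invariant probability distribution.

Coverage conditional on the last state has been studied by Phillips (1979), Barndorff-Nielsen and Cox (1994) and Vidoni (2004), among others. Kabaila and Syuhada (2009) obtain an improved interval with conditional coverage error $O(n^{-3/2})$, and measure its efficiency by its conditional expected length. They show that this efficiency does not involve the conditional bias of the estimator. Their expansions presuppose that conditioning changes the mean of the estimator only by $O(n^{-1})$. The sample-splitting justification of Beutner, Heinemann and Smeekes (2021) similarly relies on weak dependence. Gospodinov (2002) constructs conditional forecasts near a unit root by a backward bootstrap. Van Garderen (2005) proves that no conditionally unbiased forecast exists in a loglinear random walk model with drift. To our knowledge, his is the closest earlier impossibility result.

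In the present paper we determine what can be achieved when $\Theta$ reaches or crosses the boundary of the stationary region. Our starting point is that different Markov processes can have the same bridges. This is well known in probability theory. Fitzsimmons (1998) shows, in continuous time, that such processes are Doob transforms of each other. The Ornstein–Uhlenbeck bridge, for instance, does not depend on the sign of the drift coefficient (see Barczy and Kern, 2010, formula (1.6)). What we add is the exact cost of this phenomenon for prediction.

Section 2 gives an example. In Section 3 we find the best attainable limiting length for compact families of bounded continuous transition densities. In Section 4 we apply this result to AR($p$) and ARCH($p$) processes. In Section 5 we find the minimax conditional coverage error, with its constant, for consistent limits in a Gaussian AR(1) model near a unit root.

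## 2. AN EXPLOSIVE ROOT THAT CONDITIONING CONCEALS

Let $Y_t=\rho Y_{t-1}+\varepsilon_t$, where the $\varepsilon_t$ are independent $N(0,\sigma^2)$ and $0<|\rho|<1$. Put $\theta=(\rho,\sigma)$ and $\tilde\theta=(1/\rho,\sigma/|\rho|)$. Then
$$f_{\tilde\theta}(z|v)=|\rho|\,f_\theta(z|v)\,\frac{h(z)}{h(v)},\qquad h(v)=\exp\Big\{\frac{(1-\rho^2)v^2}{2\sigma^2}\Big\}.\tag{1}$$
The factors $h$ telescope along a path. Given $Y_0$ and $Y_n$, the data therefore have the same distribution under $\theta$ as under $\tilde\theta$. Unconditionally, these two processes are easily told apart. Nevertheless, a one-step interval that is valid under $\tilde\theta$ must be, under $\theta$, at least $1/|\rho|$ times as long on average as the interval for known $\theta$. This holds for every $n$.

A stationary start does not avoid this bound. The stationary density is proportional to $1/h$. So, by (1), the conditional distribution of the stationary process is the total variation limit, as $V\to\infty$, of the conditional distribution under $\tilde\theta$ with $Y_0\sim N(0,V)$. The bound thus holds for the stationary process if validity under $\tilde\theta$ is required for all these initial distributions.

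The value $\tilde\theta$ also leaves a trace in the conditional bias. For the stationary process, Kabaila and Syuhada (2009, Section 2) find that the least-squares estimator $\widehat\rho$ has conditional bias $\{y^2\rho(1-\rho^2)/\sigma^2-3\rho\}n^{-1}+\cdots$. Suppose that $y^2/(n\sigma^2)\to w$. Their backward representation gives $Y_{n-j}=\rho^jy+U_j$, where $U_j$ is an AR(1) process started at zero. Substitution in $\widehat\rho$ yields
$$\widehat\rho\to\frac{\rho(1+w)}{1+\rho^2w}\quad\text{in conditional probability}.$$
This curve runs from $\rho$ to $1/\rho$. Its tangent at $w=0$ gives the term in $y^2$ of their bias formula.

## 3. EFFICIENCY RESULT FOR VALID PREDICTION INTERVALS

Let $q_\theta(\cdot\,|\,w)$ be the density of $Y_t$ given its $p$ neighbours on each side, $w\in\mathbb R^{2p}$. As a function of $Y_t$, it is proportional to $\prod_{j=0}^pf_\theta(Y_{t+j}|Y^{(t+j-1)})$. Call $\theta$ and $\tilde\theta$ *twins* if $q_\theta=q_{\tilde\theta}$, and let $[\theta]$ consist of $\theta$ and its twins in $\Theta$.

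For twins, the ratio of the two conditional densities of $(Y_1,\ldots,Y_{n-p})$ is unaffected by changing any one coordinate. It is therefore equal to 1. The case $n=p+1$ gives the converse. So twins are precisely the values that give the data the same conditional distribution for all $n$, $x$ and $y$.

Fix $x$, $y$ and $k$, and write $|J|$ for the length of an interval $J$. Define
$$L(\theta)=\inf\big\{E|J|:\ J\text{ is a random interval and }E\,F_{\tilde\theta}(J)\ge1-\alpha\text{ for all }\tilde\theta\in[\theta]\big\}.$$

**Theorem 1.** *Suppose that $\Theta$ is a compact metric space and that $f_\theta(z|v)$ is positive, bounded and jointly continuous in $(\theta,z,v)$.*

*(a) Every valid interval satisfies $E^y_\theta|I_n|\ge L(\theta)$ for all $n$ and $\theta$.*

*(b) There is a sequence of valid randomized intervals such that $E^y_\theta|I_n|\to L(\theta)$ for every stationary $\theta$.*

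*Proof.* (a) The interval $I_n$ has the same distribution under all members of $[\theta]$, and is independent of $Y_{n+k}$. So it competes in the definition of $L(\theta)$.

(b) We condition on intermediate observations, as do Ogawara (1951) and Dufour and Torrès (2000). We then protect against all values in a confidence set, as do Berger and Boos (1994). By Scheffé's lemma, $q_\theta$ is jointly continuous and $\theta\mapsto F_\theta$ is continuous in total variation.

Let $t_j=j(p+1)$ for $1\le j\le m=\lfloor(n-2p)/(p+1)\rfloor$, and let $W_j$ be the neighbours of $Y_{t_j}$. Given all the other observations, the $Y_{t_j}$ are independent with densities $q_\theta(\cdot|W_j)$. Choose continuous functions $g_1,g_2,\ldots$ on $\mathbb R^{2p+1}$ that are bounded by 1 and separate probability measures. Put
$$S_i(\theta)=\frac1m\sum_{j=1}^m\Big\{g_i(Y_{t_j},W_j)-\int g_i(z,W_j)\,q_\theta(z|W_j)\,dz\Big\},$$
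$$D_n=\{\theta:\ |S_i(\theta)|\le m^{-1/4}\text{ for all }i\le m\}.$$
Hoeffding's inequality gives, for every $\theta\in\Theta$,
$$P^y_\theta(\theta\notin D_n)\le\delta_n=2m\,e^{-\sqrt m/2}.\tag{2}$$

We claim that if $\theta$ is stationary and $U\supset[\theta]$ is open, then
$$P^y_\theta(D_n\subset U)\to1.\tag{3}$$
The chain has a positive $p$-step transition density, so it is positive Harris recurrent and aperiodic. Without conditioning, the law of large numbers (Meyn and Tweedie, 1993) gives
$$S_i(\theta')\to\Gamma_i(\theta')=\iint g_i(z,w)\{q_\theta(z|w)-q_{\theta'}(z|w)\}\,dz\,\pi(dw),$$
where $\pi$ is the stationary distribution of $W_j$. The convergence is uniform in $\theta'$, because compactness and continuity provide finitely many bounded brackets of any required size. Since $\pi$ has a positive density, all the $\Gamma_i(\theta')$ vanish only when $\theta'\in[\theta]$. Hence, for some $i_0$, the function $\max_{i\le i_0}|\Gamma_i|$ is bounded away from zero on the compact set $\Theta\setminus U$. This proves (3) without conditioning.

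Now $D_n$ depends only on $Y_1,\ldots,Y_{n-p}$. Conditioning multiplies the density of these variables by $f^{(p)}_\theta(y|Y^{(n-p)})/f_\theta^{(n)}(y|x)$, where $f^{(r)}_\theta$ is the $r$-step transition density. The numerator is bounded. The denominator is its expectation, which has a positive limit. So (3) follows.

List as $J_1,J_2,\ldots$ the random intervals that take finitely many values, with rational endpoints and rational probabilities. By compactness, we may take $J_1$ to be a fixed interval with $F_\theta(J_1)>1-\alpha/2$ for all $\theta$. For the finitely many $n$ with $m<1$ or $\delta_n>\alpha/2$, put $I_n=J_1$. Otherwise, consider those $J_i$ with $i\le n$ and
$$E\,F_{\theta'}(J_i)\ge1-\alpha+\delta_n\quad\text{for all }\theta'\in D_n.$$
They include $J_1$. Let $I_n$ be a draw from the first of them having the least expected length. By (2), its coverage probability is at least $(1-\delta_n)(1-\alpha+\delta_n)\ge1-\alpha$.

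Finally, let $\theta$ be stationary and $\eta>0$. Take a random interval that nearly attains $L(\theta)$, and replace it by $J_1$ with a small probability. Truncate it, round its endpoints outwards and approximate its probabilities by rationals. This produces a $J_i$ with $E|J_i|<L(\theta)+\eta$, whose coverage is bounded below on $[\theta]$ by a number greater than $1-\alpha$. By continuity, the same is true on a neighbourhood $U$ of $[\theta]$. By (3), this $J_i$ is eligible with probability tending to 1. The expected length of the selected interval never exceeds $|J_1|$. Hence $\limsup E^y_\theta|I_n|\le L(\theta)+\eta$. ∎

Two consequences concern a stationary value with no twin.

Firstly, suppose that $F_\theta$ has a unimodal density. The least length of an interval is then a convex function of its probability. So $L(\theta)$ is the length of the shortest $1-\alpha$ interval for known $\theta$, and nothing is lost at first order.

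Secondly, the efficiency of an improved interval can be retained at order $n^{-1}$. Let $I_n^+$ have coverage at least $1-\alpha-\eta_n$ on an open set $U\ni\theta$, and suppose that it always lies in a fixed bounded interval $J\supset J_1$. Replace $I_n^+$ by $J$ whenever $D_n\not\subset U$. By (2), the coverage is then at least $1-\alpha-\max(\eta_n,\delta_n)$ on all of $\Theta$. Suppose also that the law of large numbers used above holds with error probability $o(n^{-1})$ for each bounded function and each fixed tolerance. The proof of (3) then shows that the expected length at $\theta$ changes by only $o(n^{-1})$.

## 4. RESULTS FOR AR($p$) AND ARCH($p$) PROCESSES

Write an AR($p$) process as $a(B)Y_t=\varepsilon_t$. Here $B$ is the backward shift, $a(z)=1-a_1z-\cdots-a_pz^p$, and the $\varepsilon_t$ are independent with density $e^{-\psi}$, where $\psi$ is continuous. Write a Gaussian ARCH($p$) process as $Y_t=v_t^{1/2}\varepsilon_t$. Here the $\varepsilon_t$ are independent $N(0,1)$ and $v_t=b_0+\sum_{j=1}^pb_jY_{t-j}^2$, with $b_0>0$ and $b_j\ge0$.

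**Theorem 2.** *(a) Suppose that $a(1)\ne0$, as is the case when the zeros of $a$ lie outside the unit circle. If the innovations are not Gaussian, then no other AR($p$) process is a twin of this one. If they are $N(0,\sigma^2)$, then its AR($p$) twins are exactly those with $N(0,\tilde\sigma^2)$ innovations and*
$$|\tilde a(z)|^2/\tilde\sigma^2=|a(z)|^2/\sigma^2\quad\text{for }|z|=1 .$$

*(b) No two distinct Gaussian ARCH($p$) processes are twins.*

*Proof.* Let $d$ be the largest lag that has a nonzero coefficient in either process. If $d=0$, then $q_\theta$ is the marginal density and the result is immediate. Suppose that $d\ge1$.

(a) The processes are twins if and only if
$$H=\sum_{t=0}^d\{\psi(a(B)y_t)-\tilde\psi(\tilde a(B)y_t)\}$$
does not depend on $y_0$. Only the term $t=d$ contains both $y_0$ and $y_d$. Differentiating with respect to these variables, in the sense of distributions, gives
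$$a_d\,\psi''(a(B)y_d)=\tilde a_d\,\tilde\psi''(\tilde a(B)y_d).$$
Neither $\psi$ nor $\tilde\psi$ is affine, since $e^{-\psi}$ and $e^{-\tilde\psi}$ are integrable. So $a_d$ and $\tilde a_d$ are both nonzero.

If $a=\tilde a$, then $\psi-\tilde\psi$ is affine, and $\partial H/\partial y_0$ equals its slope times $a(1)$. The slope is therefore zero, and the processes coincide.

If $a\ne\tilde a$, the linear forms $a(B)y_d$ and $\tilde a(B)y_d$ are linearly independent, because each has coefficient 1 on $y_d$. Both sides of the last display are then constant, so both innovation distributions are Gaussian. For $N(\mu,\sigma^2)$ innovations,
$$\frac{\partial}{\partial y_0}\sum_{t=0}^d\psi(a(B)y_t)=\frac{a(B)a(B^{-1})y_0-\mu\,a(1)}{\sigma^2}.$$
Equating these expressions for the two processes gives the stated condition.

(b) The same mixed derivative shows that $1/v_d-1/\tilde v_d$ does not depend on $y_0$. So $b_d$ and $\tilde b_d$ are both positive. Letting $y_0\to\infty$ shows that $v_d\equiv\tilde v_d$. ∎

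The exceptional role of the Gaussian distribution parallels its role for noncausal autoregressions (Breidt, Davis, Lii and Rosenblatt, 1991).

Consider now families satisfying the assumptions of Theorem 1. For non-Gaussian AR($p$) and Gaussian ARCH($p$) processes, including explosive values in $\Theta$ does not increase $L(\theta)$ at a stationary $\theta$. By contrast, a stationary zero-mean Gaussian process with $a_p\ne0$ has the explosive twin
$$\tilde a(z)=-z^pa(1/z)/a_p,\qquad\tilde\sigma=\sigma/|a_p|.$$
If $\Theta$ contains this twin, then every valid one-step interval has conditional expected length at least $1/|a_p|$ times the length for known $\theta$.

## 5. RESULTS FOR PREDICTION LIMITS NEAR A UNIT ROOT

Return to the Gaussian AR(1) process, now with $\rho=e^{-c/n}$ and unknown $\sigma\in[\sigma_0,\sigma_1]$, where $0<\sigma_0<\sigma_1$. Let $Y_0=s_0\sqrt n$ be given, and condition on $Y_n=y=s\sqrt n$. Here $s_0$ and $s\ne0$ are fixed, and $\sqrt n$ is the typical size of $Y_n$. Allow $k$ to depend on $n$, subject to
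$$\epsilon=(k/n)^{1/2}\to0 .$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_*=\Phi^{-1}(1-\alpha)$.

Call a possibly randomized upper limit $z_n$ *consistent* if $(z_n-y)/(\sigma\sqrt k)\to z_*$ in conditional probability, uniformly over the parameter set. The limit for known $\theta$ has this property. The requirement excludes limits that obtain their coverage by randomizing between huge positive and negative values. Put
$$e_n=\sup_{c,\,\sigma}\big|P^y_\theta(Y_{n+k}\le z_n)-(1-\alpha)\big|.$$

We use two classical results of Bernstein (1914; for the second, see Lubinsky, 2007).

- **(B1)** The least uniform error in approximating $|t|$ on $[-1,1]$ by polynomials of degree $N$ is $(\beta+o(1))/N$, where $\beta=0.2801\ldots$.
- **(B2)** The least uniform error in approximating $|t|$ on $\mathbb R$ by entire functions of exponential type at most $\gamma$ is $\beta/\gamma$.

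Fix $C>0$, let $\kappa_0=\pi^2$ and $\kappa_1=\pi^2+C^2$, and define
$$K=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-t^2\kappa_0^2/\kappa_1^2)}},\qquad \nu=\frac{\sqrt2}{\pi K\sqrt{1-\kappa_0^2/\kappa_1^2}} .$$

**Theorem 3.** *(a) If $c$ ranges over $[-C,C]$, then every consistent sequence of limits has*
$$e_n\ge(1+o(1))\,\frac{\varphi(z_*)|s|}{\sigma_0}\,C\epsilon .$$
*Equality holds for a no-change limit $y+z_*\widehat\tau\sqrt k$, where $\widehat\tau$ is an estimator of $\sigma$.*

*(b) If $c$ ranges over $[0,C]$, then every consistent sequence of limits has*
$$e_n\ge(1+o(1))\,\frac{\varphi(z_*)|s|}{\sigma_0}\,\frac{\beta}{\nu}\,\frac{\epsilon}{\log(1/\epsilon)} .$$
*Equality holds for some consistent sequence.*

The parameter set in (b) contains no twins. The difficulty is that the conditional distribution of the data depends on $c^2$, whereas the required limit depends on $c$. Polynomial approximation of $|t|$ governs a different problem, the estimation of nonsmooth functionals, in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We borrow that theme from them.

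*Proof.* Write $\lambda=\log(1/\epsilon)$. The letter $M$ denotes constants that do not depend on $n$.

**Step 1. The conditional model.** Define $\tau$ by $\sigma^2=\rho\tau^2$. Given $Y_0$ and $Y_n$, the vector $(Y_1,\ldots,Y_{n-1})$ has a tridiagonal precision matrix, with $2\cosh(c/n)/\tau^2$ on the diagonal and $-1/\tau^2$ beside it. Hence the variables
$$\xi_j=(2/n)^{1/2}\sum_{t=1}^{n-1}Y_t\sin(j\pi t/n),\qquad 1\le j<n,$$
are independent $N(b_j/d_j,\tau^2/d_j)$, where
$$d_j=2\cosh(c/n)-2\cos(j\pi/n),\qquad b_j=\sqrt2\,\{s_0+(-1)^{j+1}s\}\sin(j\pi/n).$$
For fixed $\tau$, this distribution is even in $c$.

The variable $Y_{n+k}$ has mean $\rho^ky$ and variance $\tau^2\rho^k\sinh(kc/n)/\sinh(c/n)$. With $Z=(z_n-y)/(\tau\sqrt k)$, the coverage error is therefore
$$G_n(c)=E^y_\theta\,\Phi\{A(c)Z+B(c)\}-(1-\alpha),$$
where
$$A(c)=e^{\epsilon^2c/2}\Big\{\frac{k\sinh(c/n)}{\sinh(kc/n)}\Big\}^{1/2},\qquad B(c)=A(c)\,\frac{s(1-e^{-\epsilon^2c})}{\tau\epsilon}.$$
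On any bounded set of complex $c$, these functions are analytic for large $n$, and
$$A(c)=1+O(\epsilon^2),\qquad B(c)=s\epsilon c/\tau+O(\epsilon^2).\tag{4}$$
By Cauchy's estimates, (4) may be differentiated.

Fix $\tau\in(\sigma_0,\sigma_1)$, so that $\sigma\in[\sigma_0,\sigma_1]$ for large $n$, and put $a_n=\varphi(z_*)s\epsilon/\tau$. For a consistent sequence, evenness gives, uniformly in $0\le c\le C$,
$$G_n(c)-G_n(-c)=E^y_\theta\int_{-c}^c\varphi\{A(t)Z+B(t)\}\{A'(t)Z+B'(t)\}\,dt=2ca_n(1+o(1)).\tag{5}$$
Taking $c=C$ and then letting $\tau\downarrow\sigma_0$ proves the lower bound in (a).

**Step 2. Analytic continuation.** Let $\Omega=\{c\in\mathbb C:\operatorname{Re}c^2>-\pi^2\}$. On each compact subset of $\Omega$, for large $n$,
$$\operatorname{Re}d_j\ge j^2/(Mn^2),\qquad |\operatorname{Im}d_j|\le M/n^2,\qquad |b_j|\le Mj/n .$$
The analytically continued density of $\xi_j$ has $L^1$ norm
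$$\Big(\frac{|d_j|}{\operatorname{Re}d_j}\Big)^{1/2}\exp\Big\{\frac{b_j^2(\operatorname{Im}d_j)^2}{2\tau^2|d_j|^2\operatorname{Re}d_j}\Big\}\le\exp(Mj^{-4}).$$
Also, $\Phi(AZ+B)$ is bounded uniformly in real $Z$, by (4) and the inequality $|\Phi(t+it')|\le1+|t'|e^{(t'^2-t^2)/2}$. So on each compact subset of $\Omega$, the functions $G_n$ are eventually analytic and uniformly bounded.

**Step 3. A conformal map.** Define
$$u(\kappa)=\gamma_0\int_{\kappa_0}^\kappa\{(t^2-\kappa_0^2)(\kappa_1^2-t^2)\}^{-1/2}\,dt,$$
with $\gamma_0$ chosen so that $u(\kappa_1)=\pi$. By the Schwarz–Christoffel formula, $u$ maps the first quadrant onto the rectangle $0<\operatorname{Re}u<\pi$, $0<\operatorname{Im}u<\log R$, where $\log R=\gamma_0K/\kappa_1$.

By reflection, $\chi=-\cos u$ maps the half-plane $\operatorname{Re}\kappa>0$ conformally onto the interior of the ellipse with foci $\pm1$ and sum of semi-axes $R$. It takes $[\kappa_0,\kappa_1]$ onto $[-1,1]$. Expanding the integral at $\kappa_0$ gives
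$$u(\kappa_0+c^2)=u_1c+O(c^3),\qquad u_1=\frac{2\gamma_0}{\sqrt{2\kappa_0(\kappa_1^2-\kappa_0^2)}}=\nu\log R .$$

For $c\in\Omega$, put $\omega(c)=\log|\chi+\sqrt{\chi^2-1}|\ge0$, where $\chi=\chi(\kappa_0+c^2)$. This function is continuous, vanishes exactly on $[-C,C]$ and is harmonic elsewhere. Near zero, $\omega(c)=u_1|\operatorname{Im}c|+O(|c|^3)$. For $\ell<\log R$, the set $\{\omega\le\ell\}$ is a compact subset of $\Omega$.

**Step 4. The lower bound in (b).** Keep $\tau$ fixed, and suppose that $\lambda e_n/|a_n|\to\eta<\infty$ along a subsequence. Put $H_n(c)=c-G_n(c)/a_n$. Since $|G_n|\le e_n$ on $[0,C]$, equation (5) gives
$$\big|H_n(c)-|c|\big|\le(\eta+o(1))/\lambda+o(1)|c|,\qquad -C\le c\le C,\tag{6}$$
where the $o(1)$ terms are uniform.

Fix $\ell\in(0,\log R)$. By Step 2, $|H_n|\le Me^\lambda$ where $\omega=\ell$. By (6), $|H_n|\le M$ where $\omega=0$. The maximum principle gives
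$$|H_n|\le Me^{\lambda\omega/\ell}\quad\text{on }\{\omega\le\ell\}.$$
Next consider a small fixed upper half-disc centred at zero. On it, the function
$$\log\Big|\frac{H_n(c)}{c+i/\lambda}\Big|-\frac{\lambda\,\omega(c)}{\ell}$$
is subharmonic. It is at most $M$ on the diameter, by (6), and at most $M$ on the arc, by the preceding bound. So it is at most $M$ throughout. The lower half-disc is treated in the same way.

It follows that $h_n(\zeta)=\lambda H_n(\zeta/\lambda)$ satisfies
$$|h_n(\zeta)|\le M(1+|\zeta|)\exp\{\lambda\,\omega(\zeta/\lambda)/\ell\}$$
on discs whose radii tend to infinity. By Montel's theorem, a subsequence converges to an entire function $h$ of exponential type at most $u_1/\ell$. By (6), $\big|h(t)-|t|\big|\le\eta$ for all real $t$. So (B2) gives $\eta\ge\beta\ell/u_1$. Letting $\ell\uparrow\log R$ gives $\eta\ge\beta/\nu$. Letting $\tau\downarrow\sigma_0$ completes the lower bound.

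**Step 5. A class of limits.** All error terms from here on are uniform in $(c,\sigma)$. Let $d_j^0$ be the value of $d_j$ at $c=0$. Define $\widehat\tau^2$ as the average of $d_j^0(\xi_j-b_j/d_j^0)^2$ over $n/2\le j<n$, truncated to $[\sigma_0^2/2,2\sigma_1^2]$. For these $j$ we have $d_j^0\ge2$ and $d_j-d_j^0=O(n^{-2})$. Hence $r=\widehat\tau/\tau$ is independent of $\xi_1$ for $n\ge3$, and
$$E^y_\theta(r-1)=O(n^{-1}),\qquad E^y_\theta(r-1)^2=O(n^{-1}).$$
Note that $n^{-1}\le\epsilon^2$.

Fix $\delta\in(0,1/4)$. For any statistic $\widehat c$ with $|\widehat c|\le\epsilon^{-1+2\delta}$, define, for large $n$,
$$z_n=y+\sqrt k\,\widehat\tau\,\widehat Z,\qquad \widehat Z=\Phi^{-1}\{1-\alpha-\varphi(z_*)s\epsilon\,\widehat c/\widehat\tau\}.$$
Then $\widehat Z=z_*+O(\epsilon^{2\delta})$, so $z_n$ is consistent. By (4),
$$A\,r\widehat Z+B=\widehat Z+(r-1)\widehat Z+s\epsilon c/\tau+O(\epsilon^2).$$
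Expanding $\Phi$ about $\widehat Z$ and taking expectations gives
$$G_n(c)=\varphi(z_*)s\epsilon\big\{c/\tau-E^y_\theta(\widehat c/\widehat\tau)\big\}+O(\epsilon^{1+2\delta}).\tag{7}$$
The choice $\widehat c=0$ completes the proof of (a). For (b), it remains to construct a nearly unbiased $\widehat c$.

**Step 6. Approximation of $c$.** For $0\le c\le C$, put $\chi=\chi(\kappa_0+c^2)$ and $t=\{(1+\chi)/2\}^{1/2}=\sin(u/2)$. Since the map in Step 3 is conformal, $c=t\,v(t^2)$, where $v$ is analytic near $[0,1]$ and $v(0)=2/u_1$.

On $[-1,1]$, the function $|t|\{v(t^2)-v(0)\}$ is twice continuously differentiable. By Jackson's theorem, even polynomials of degree $2N$ approximate it to within $O(N^{-2})$. Applying (B1) to $v(0)|t|$, we obtain polynomials $P_N$ of degree at most $N$ such that
$$\sup_{0\le c\le C}\big|P_N(\chi(\kappa_0+c^2))-c\big|\le\frac{\beta+o(1)}{u_1N}.\tag{8}$$

Take $N=\lfloor(1-4\delta)\lambda/\log R\rfloor$. Since $P_N$ is bounded on $[-1,1]$, the Bernstein–Walsh inequality gives $|P_N|\le MR^N\le M\epsilon^{-1+4\delta}$ inside the ellipse. Put
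$$Q(\kappa)=P_N(\chi(\kappa))\,(1+\epsilon^\delta\kappa)^{-2},\qquad\operatorname{Re}\kappa>0 .$$
The integral of $|Q|$ along any vertical line is at most $M\epsilon^{-1+3\delta}$. Laplace inversion along lines approaching the imaginary axis therefore gives a real function $g$ with
$$Q(\kappa)=\int_0^\infty g(t)e^{-\kappa t}\,dt,\qquad\|g\|_\infty\le M\epsilon^{-1+3\delta}.$$

**Step 7. The estimator.** If $V\sim N(\mu/\kappa,1/\kappa)$, then $T=V^2/2$ has density proportional to $p_\mu(t)e^{-\kappa t}$, where $p_\mu(t)=t^{-1/2}\cosh(\mu\sqrt{2t})$. By the convolution theorem,
$$\Psi_\mu(V)=\frac1{p_\mu(T)}\int_0^Tg(T-t)\,p_\mu(t)\,dt$$
has expectation $Q(\kappa)$. Since $\cosh$ is increasing on $[0,\infty)$, we also have $|\Psi_\mu(V)|\le\|g\|_\infty V^2$.

Now take
$$V=\frac{\xi_1}{n\widehat\tau},\qquad\mu=\frac{nb_1}{\widehat\tau},\qquad\widehat c=\Psi_\mu(V)\,1\{|V|\le\lambda\}.$$
Then $\mu$ is bounded and $|\widehat c|\le\epsilon^{-1+2\delta}$ for large $n$. Given $\widehat\tau$, the distribution of $V$ is $N\{\mu/\kappa,1/(r^2\kappa)\}$, where $\kappa=n^2d_1=\kappa_0+c^2+O(n^{-2})$.

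Replacing $r$ by 1 in this distribution changes the expectation of $\Psi_\mu(V)$ by $O(\|g\|_\infty|r-1|)$. The truncation changes it by $O(\|g\|_\infty e^{-\lambda^2/M})$. Replacing $\kappa$ by $\kappa_0+c^2$ changes $Q$ by $O(\|g\|_\infty n^{-2})$. Since $E^y_\theta|r-1|=O(\epsilon)$, we obtain
$$\tau E^y_\theta(\widehat c/\widehat\tau)=Q(\kappa_0+c^2)+O(\epsilon^{2\delta})=P_N(\chi(\kappa_0+c^2))+O(\epsilon^\delta).$$
We have $\tau\ge\sigma_0$ and $u_1N\sim(1-4\delta)\nu\lambda$. So (7) and (8) give
$$e_n\le(1+o(1))\,\frac{\varphi(z_*)|s|}{\sigma_0}\,\frac{\beta\,\epsilon}{(1-4\delta)\nu\lambda}.$$
Letting $\delta$ decrease to zero sufficiently slowly with $n$ completes the proof. ∎

Theorem 3 has two implications for this model. Firstly, if slightly explosive and slightly stationary values are allowed symmetrically, then no consistent limit improves asymptotically on the worst-case conditional coverage of the no-change limit. Estimating $\rho$ gains nothing.

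Secondly, if explosive values are excluded, then estimating $\rho$ gains only a logarithmic factor. For $k=1$ the least worst-case error is of order $n^{-1/2}/\log n$, in contrast with the $O(n^{-3/2})$ error of the improved limit at a fixed stationary $\theta$ and fixed $y$. No bias correction, bootstrap calibration or choice of estimator that preserves consistency can do better.

These conclusions require $\sigma$ to be unknown and $Y_0$ to be given or conditioned on. If $Y_0$ is drawn from the stationary distribution and is not conditioned on, the conditional distribution of the data is no longer even in $c$, and Theorem 3 does not apply.
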